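# Leading-Edge Localization for Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that takes its snapshot on the rising edge of the received pulse collects less multipath than one that waits for the peak. The direct localization method of Garcia et al. relies on this effect. We determine how much can be gained from it. The answer is governed by the Shannon rate $C=\int\log(1+\gamma|S(\nu)|^2)\,d\nu$, where $S$ is the spectrum of the pulse and $\gamma$ is a signal-to-noise ratio. If the multipath starts a time $\Delta$ after the line-of-sight path, the best filter suppresses it in power by $\exp((4+o(1))\sqrt{C\Delta})$ for band-limited and Gaussian pulses. For diffuse multipath with a step profile, we obtain the Cramér–Rao bound in closed form and show that it has no error floor. For arbitrarily many paths of bounded total amplitude, we find the minimax position error with $N$-antenna arrays up to logarithmic factors. It equals $N^{-1}\exp(-(2+o(1))\sqrt{C\Delta})$, and a threshold-crossing rule attains it without knowledge of $\Delta$.

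## I. Introduction

Massive arrays measure angles precisely, but only the angle of arrival (AOA) of the line-of-sight (LOS) path points at the source. In a rich scattering environment, the non-line-of-sight (NLOS) paths may be too numerous to resolve. The one feature that always distinguishes the LOS path is that it arrives first.

Threshold detectors have long used this feature for ranging [1]. The DiSouL method of Garcia et al. [2] uses it to clean the array snapshot. Its authors ask for a sampling time that maximizes the ratio of LOS to NLOS energy, and they sample the matched filter at its first threshold crossing. They observe that a higher signal-to-noise ratio (SNR) then helps mainly by moving the crossing earlier. This suggests a question that we have not seen posed. *At what rate can SNR be exchanged for multipath rejection on the leading edge, and can any other processing do better?*

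The available limits do not give this rate. The Fisher information analyses in [3], [4] treat a given finite set of paths. For diffuse multipath, the bounds in [5]–[7] contain the inverse of a nonstationary covariance matrix, which is evaluated numerically. The explicit formula in [5, (13)–(15)] treats the multipath as locally stationary. It therefore leaves out the leading edge, and for band-limited pulses it saturates as the transmit power grows.

In this paper, we answer the question in three steps.

- Theorem 1 bounds the quality of every snapshot by an explicit function of $C$ and $\Delta$, and the bound is asymptotically attained. For the Gaussian pulse used in [2], the optimal suppression in decibels grows as $(\log\mathrm{SNR})^{3/4}$. The matched filter reaches only $(\log\mathrm{SNR})^{1/2}$.
- Theorem 2 gives the exact Fisher information in diffuse multipath. The leading edge adds $C^2/12$ to the effective squared bandwidth.
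- Theorem 3 determines the minimax position error over all estimators when the number of paths is unrestricted.

Our starting point is that the best snapshot is dual to the prediction of a process from its noisy past. Under this duality, the expression for $G$ in Lemma 2 is Wiener's prediction error [8], and $G(0)=C$ is the Yovits–Jackson formula [9]. The optimal filter is a continuous-time version of the mean-square whitened matched filter of decision-feedback equalization [10]. We claim no novelty for these ingredients, and derive them in the form needed here. The lower bound in Theorem 3 follows the duality between estimation and optimal recovery [11]. The adaptation to $\Delta$ is in the spirit of Lepski's method [12].

*Notation:* $\|\cdot\|$ is the Euclidean or $L^2$ norm, a bar denotes conjugation, and $*$ denotes convolution. The Fourier transforms of $s$ and $v$ are $S$ and $V$, with kernel $e^{-j2\pi\nu t}$. Logarithms are natural, $x_+=\max(x,0)$, and $I_n$ is the modified Bessel function. The unit of time is fixed.

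## II. System Model

A source lies at $\mathbf p$ in a compact planar region $\mathcal R$ with nonempty interior. There are $L$ base stations at positions $\tilde{\mathbf p}_l\notin\mathcal R$. Each has $N$ antennas and a smooth array response $\mathbf a_l(\theta)$ with unit-modulus entries. As in [2], station $l$ observes

$$
\mathbf z_l(t)=\alpha_l\,\mathbf a_l(\theta_l(\mathbf p))\,s(t-\tau_l)+\mathbf z_l^{\rm NLOS}(t)+\mathbf n_l(t). \tag{1}
$$

Here $\theta_l(\mathbf p)$ is the bearing of the source, $\tau_l=\|\mathbf p-\tilde{\mathbf p}_l\|/c$, and $\alpha_l\in\mathbb C$ is unknown. The noise is circular white Gaussian with spectral density $\sigma^2$, independent across antennas and stations. The signal is observed for all $t\in\mathbb R$.

The pulse $s$ is known and has unit energy. We assume that $|S|$ is even and bounded, and that $\int\nu^2|S|^2d\nu<\infty$. Two examples recur. The *flat pulse* has $|S|^2=1/B$ on $[-B/2,B/2]$ and zero elsewhere. The *Gaussian pulse* has $|S|^2\propto2^{-4\nu^2/B^2}$.

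The NLOS signal starts a time $\Delta\ge0$ after the LOS path. We use two models for it.

*Diffuse multipath.* At each antenna, independently of the other antennas and of the noise, the NLOS signal is

$$
\int_{\tau_l+\Delta}^\infty s(t-u)\,dW(u),\qquad \mathbb E|dW(u)|^2=\rho\,du, \tag{2}
$$

where $W$ is a complex Brownian motion. This is the model of [5] with a step power delay profile. For it we set $\gamma=\rho/\sigma^2$.

*Arbitrary multipath.* The NLOS signal is

$$
\sum_{m=1}^{P_l}\alpha_l^m\mathbf a_l(\theta_l^m)s(t-\tau_l^m),\qquad \tau_l^m\ge\tau_l+\Delta,\quad\sum_m|\alpha_l^m|\le A. \tag{3}
$$

The number of paths, their angles and their mutual spacing are unrestricted. For this model we set $\gamma=N/\sigma^2$.

In both cases we write $M=\log\gamma$.

## III. Proposed Method

### A. Principle

A snapshot is obtained by applying a filter $v\in L^2$ at every antenna and sampling the outputs. Since $v$ can be shifted, we may take the sampling time to be $\tau_l+\Delta$. Let $f=v*s$ be the *response* of $v$. The LOS path enters the snapshot with gain $f(\Delta)$. Every NLOS path enters with a gain $f(t)$ for some $t\le0$.

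Define the inner product

$$
\langle v_1,v_2\rangle_\gamma=\int_{-\infty}^0f_1\bar f_2\,dt+\frac1\gamma\int_{-\infty}^\infty v_1\bar v_2\,dt . \tag{4}
$$

Its norm is equivalent to the $L^2$ norm. Under (2), the multipath and the noise at one antenna have total variance $\rho\|v\|_\gamma^2$. We set

$$
G(\Delta)=\sup_{v\neq0}\frac{|f(\Delta)|^2}{\|v\|_\gamma^2},\qquad D(\Delta)=\sup_{v\neq0,\ f(\Delta)=0}\frac{|f'(\Delta)|^2}{\|v\|_\gamma^2}. \tag{5}
$$

Thus $|\alpha_l|^2G(\Delta)/\rho$ is the largest signal-to-interference-plus-noise ratio (SINR) per antenna, over all filters and all deterministic sampling times. The quantity $D$ will play the same role for ranging.

### B. Filtering

Let

$$
\ell(\nu)=\log(1+\gamma|S(\nu)|^2),\qquad C=\int\ell\,d\nu,\qquad\Omega^2=\frac1C\int(2\pi\nu)^2\ell\,d\nu . \tag{6}
$$

The number $C$ is the information rate, in nats per unit time, of a Gaussian channel with spectral SNR $\gamma|S|^2$. Put $\kappa(t)=\int\ell(\nu)\cos(2\pi\nu t)\,d\nu$ for $t\ge0$, and $\kappa(t)=0$ for $t<0$. For $\operatorname{Re}p>0$, let

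$$
\psi(p)=\int_0^\infty\kappa(t)e^{-pt}dt=\int\frac{\ell(\nu)\,d\nu}{p-j2\pi\nu},\qquad H=e^{\psi}.
$$

We replace the matched filter by the filter $v_\star$ with

$$
V_\star(\nu)=\gamma\,\overline{S(\nu)}\big/\,\overline{H(j2\pi\nu)}, \tag{7}
$$

where $H$ is evaluated by its boundary values. Its response is denoted by $g=v_\star*s$.

**Lemma 1.** *The function $g$ is real and twice continuously differentiable. Every filter satisfies $\langle v,v_\star\rangle_\gamma=f(0)$. Moreover, $g(0)=C$, $|g(t)|\le C$ for $t\le0$, and*

$$
g(t)=\sum_{n\ge1}\frac{\kappa^{*n}(t)}{n!}\qquad(t\ge0). \tag{8}
$$

*Proof.* See Appendix A. ∎

The response is therefore at most $C$ where the NLOS paths fall. We will see that it grows roughly as $e^{2\sqrt{Ct}}$ on the other side of the origin.

### C. Localization

For the algorithm, we take half-wavelength uniform linear arrays with orientations $\phi_l$. Thus

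$$
\mathbf a_l(\theta)=\mathbf a(\sin(\theta-\phi_l)),\qquad\mathbf a(\xi)=(e^{j\pi i\xi})_{i=0}^{N-1}.
$$

Write $\xi_l(\boldsymbol\pi)=\sin(\theta_l(\boldsymbol\pi)-\phi_l)$, let $d(\xi,\xi')$ be the distance modulo 2, and let

$$
\|\mathbf y\|_{\rm beam}=\max_\xi|\mathbf a(\xi)^{\rm H}\mathbf y|/N .
$$

The idea is to cancel a candidate direction before applying the threshold. Cancelling the LOS direction postpones the first crossing until the multipath arrives. We select the direction that postpones it the longest. The search runs over $[0,T]$, where $T$ is any fixed upper bound on all possible $\tau_l+\Delta$.

**Algorithm 1** (Latest first crossing)

1. Set $\eta=AC+7\sqrt{CM}$ and compute $\mathbf y_l=v_\star*\mathbf z_l$.
2. For each $\xi$, let $T_l(\xi)$ be the infimum of the times $t\in[0,T]$ at which $\min_{\mu\in\mathbb C}\|\mathbf y_l(t)-\mu\mathbf a(\xi)\|_{\rm beam}>\eta$. If there is no such time, set $T_l(\xi)=T$.
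3. Choose $\hat\xi_l$ to maximize $T_l$.
4. Choose $\hat{\mathbf p}\in\mathcal R$ to minimize $\max_l d(\xi_l(\hat{\mathbf p}),\hat\xi_l)$.

The maximum in step 3 exists because $T_l$ is periodic and upper semicontinuous. The algorithm needs neither the value of $\Delta$ nor the number of paths.

## IV. Quality of the Snapshot

### A. The Optimal Filter

**Lemma 2.** *For every $\Delta\ge0$,*

$$
G(\Delta)=C+\int_0^\Delta g^2dt,\qquad D(\Delta)=C\Omega^2+\frac{C^3}3+\int_0^\Delta g'^2dt-\frac{g(\Delta)^4}{4G(\Delta)} .
$$

*Proof.* See Appendix B. ∎

**Lemma 3.** *Let $g_0(t)=\sqrt{C/t}\,I_1(2\sqrt{Ct})$. For $t>0$,*

$$
|g(t)|\le g_0(t),\qquad g(t)\ge\big(1-\Omega^2t^{3/2}C^{-1/2}\big)g_0(t).
$$

*If $\Delta>0$ is fixed, $C\to\infty$ and $\Omega^2=o(C)$, then $\int_0^\Delta|g|\,dt\ge\exp((2-o(1))\sqrt{C\Delta})$.*

*Proof.* See Appendix C. ∎

Together, these lemmas give the exchange rate between SNR and multipath rejection.

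**Theorem 1.** *Let $\varepsilon=\Omega^2\Delta^{3/2}C^{-1/2}$. For every pulse, every $\gamma>0$ and every $\Delta\ge0$,*

$$
(1-\varepsilon)_+^2\le\frac{G(\Delta)}{C\,\big[I_0^2(2\sqrt{C\Delta})-I_1^2(2\sqrt{C\Delta})\big]}\le1. \tag{9}
$$

*If $\Delta>0$ is fixed, $\gamma\to\infty$ and $\Omega^2=o(C)$, then*

$$
\log G(\Delta)\sim4\sqrt{C\Delta}. \tag{10}
$$

*For every band-limited pulse, more precisely, $G(\Delta)\sim e^{4\sqrt{C\Delta}}/(8\pi\Delta)$.*

*Proof.* Since $(I_0^2-I_1^2)'(x)=2I_1(x)^2/x$, the denominator in (9) equals $C+\int_0^\Delta g_0^2\,dt$. Hence (9) follows from Lemmas 2 and 3.

As $\gamma\to\infty$, we have $C\to\infty$. Also, $I_0^2(x)-I_1^2(x)\sim e^{2x}/(2\pi x^2)$ as $x\to\infty$. This gives the upper bound in (10). The lower bound follows from Lemma 3 and $G(\Delta)\ge\Delta^{-1}(\int_0^\Delta|g|)^2$. For a band-limited pulse, $\Omega$ is bounded, so $\varepsilon\to0$. ∎

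*Remark.* The product $C\Delta$ is the number of nats that the channel could carry before the first echo arrives. Among the pulses confined to a given band, the flat pulse maximizes it, by concavity of the logarithm.

### B. The Cases of Matched Filtering and Decaying Multipath

The simulations in [2] use a Gaussian pulse and multipath whose power decays exponentially. For this pulse, the substitution $\nu=uB\sqrt{M/(4\log2)}$ makes $\ell/M$ tend to $(1-u^2)_+$. Consequently,

$$
C\sim\frac{2B}{3\sqrt{\log2}}M^{3/2},\qquad\Omega^2=O(M), \tag{11}
$$

and (10) applies.

To include a decay rate $\lambda\ge0$, insert the weight $e^{\lambda t}$ in the first integral of (4). Let $G_\lambda$ be the resulting value of $G$. Let $G_\lambda^{\rm MF}$ be the same supremum taken over shifts of the matched filter only.

**Proposition 1.** *Consider the Gaussian pulse, and let $\beta=\pi B/\sqrt{2\log2}$. For fixed $\lambda\ge0$ and $\Delta>0$, as $\gamma\to\infty$,*

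$$
\begin{aligned}
G_\lambda(0)&\sim C,&\log G_\lambda(\Delta)&\sim4\sqrt{C\Delta},\\
G^{\rm MF}_\lambda(0)&\sim2\beta\sqrt M,\quad&\log G^{\rm MF}_\lambda(\Delta)&\sim2\beta\Delta\sqrt M .
\end{aligned}
$$

*Proof.* See Appendix D. ∎

Early sampling of the matched filter thus yields an unbounded gain, which supports the design in [2]. It nevertheless loses a factor of order $M$ when $\Delta=0$. When $\Delta>0$, its exponent is of order $M^{1/2}$ instead of $M^{3/4}$.

## V. Localization Accuracy

We now allow any processing of the complete waveforms from all stations.

### A. Diffuse Multipath

Suppose that $\rho$, $\sigma$ and $\Delta$ are known. We define the Fisher information of a waveform as the limit of that of its first $n$ coefficients in an orthonormal basis. The equivalent Fisher information matrix $\mathbf J(\mathbf p)$ is the Schur complement that eliminates the gains $\alpha_l$ [3].

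Let $\mathbf u_l$ be the unit vector from station $l$ to the source, and let $\mathbf u_l^\perp$ be its rotation by a right angle. Let $\dot{\mathbf a}_l^\perp$ be the component of $d\mathbf a_l/d\theta$ orthogonal to $\mathbf a_l$, evaluated at $\theta_l(\mathbf p)$.

**Theorem 2.** *Under (2),*

$$
\mathbf J(\mathbf p)=\sum_{l=1}^L\left[\frac{J_l^\tau}{c^2}\mathbf u_l\mathbf u_l^{\rm T}+\frac{J_l^\theta}{\|\mathbf p-\tilde{\mathbf p}_l\|^2}\mathbf u_l^\perp\mathbf u_l^{\perp\rm T}\right],
$$

*where*

$$
J_l^\theta=\frac{2|\alpha_l|^2}\rho\|\dot{\mathbf a}_l^\perp\|^2G(\Delta),\qquad J_l^\tau=\frac{2|\alpha_l|^2}\rho ND(\Delta)+NC^2 .
$$

*If the multipath starts immediately after the LOS path, the coefficients are*

$$
G(0)=C,\qquad D(0)=C\left(\Omega^2+\frac{C^2}{12}\right). \tag{12}
$$

*Proof.* Consider one station, and put the time origin at the true value of $\tau+\Delta$. Let $\Sigma$ be the covariance operator of multipath plus noise at one antenna. It is bounded and satisfies $\Sigma\ge\sigma^2I$. For $\varphi\in L^2$, the variational formula for an inverse gives

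$$
\rho\,\langle\Sigma^{-1}\varphi,\varphi\rangle=\sup_{v\ne0}|(v*\varphi)(0)|^2/\|v\|_\gamma^2 . \tag{13}
$$

Keeping $n$ coefficients restricts $v$ to a subspace, and these subspaces increase to a dense set. Hence the finite-dimensional forms converge to (13).

In the norm defined by (13), the squared norm of $s$ is $G(0)=C$, and that of $s(\cdot+\Delta)$ is $G(\Delta)$. The squared distance of $s'(\cdot+\Delta)$ from the multiples of $s(\cdot+\Delta)$ is $D(\Delta)$.

For a circular Gaussian vector with mean $\mathbf m$ and covariance $\boldsymbol\Sigma$, the Fisher matrix has entries [13, Ch. 15]

$$
2\operatorname{Re}\big(\partial_i\mathbf m^{\rm H}\boldsymbol\Sigma^{-1}\partial_k\mathbf m\big)+\operatorname{tr}\big(\boldsymbol\Sigma^{-1}\partial_i\boldsymbol\Sigma\,\boldsymbol\Sigma^{-1}\partial_k\boldsymbol\Sigma\big).
$$

Our covariance depends only on $\tau$, and $\partial_\tau\Sigma=-\rho\,ss^{\rm H}$ has rank one. The trace term therefore contributes $(\rho\langle\Sigma^{-1}s,s\rangle)^2=C^2$ per antenna.

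In the mean term, eliminating $\alpha$ projects each derivative off the complex line spanned by $\mathbf a\,s(\cdot+\Delta)$. The projected $\theta$-derivative is $\alpha\dot{\mathbf a}^\perp s(\cdot+\Delta)$. The projected $\tau$-derivative is $-\alpha\mathbf a$ times the projection of $s'(\cdot+\Delta)$. These two are orthogonal, which gives $J^\theta$ and $J^\tau$ with no cross term.

The chain rule and the independence of the stations give $\mathbf J(\mathbf p)$. Finally, (12) is Lemma 2 with $g(0)=C$. ∎

Raising the transmit power keeps $|\alpha_l|^2/\rho$ fixed and increases $\gamma$. For the flat pulse with $\Delta=0$, the Cramér–Rao variance bounds then decay as $1/M$ in angle and $1/M^3$ in range. Neither has a floor.

The term $NC^2$ remains when $\alpha_l=0$. It is the information carried by the onset of the multipath itself. Information of this kind is used for obstructed-LOS positioning in [14].

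### B. Arbitrary Multipath

We make three assumptions.

- **A1)** $|S(\nu)|$ is nonincreasing in $|\nu|$ and is $O(e^{-b|\nu|})$ for some $b>0$.
- **A2)** The arrays are those of Section III-C, with $N\ge2$. There is a constant $c_0$ such that $\|\boldsymbol\pi-\boldsymbol\pi'\|\le c_0\max_ld(\xi_l(\boldsymbol\pi),\xi_l(\boldsymbol\pi'))$ on $\mathcal R$.
- **A3)** $|\alpha_l|\ge1$ for all $l$, the constants $A,\Delta>0$ are fixed, and $\sigma\le\sigma_0$ for a fixed $\sigma_0$.

Assumption A1 covers the flat, root-raised-cosine and Gaussian pulses. Assumption A2 holds, for example, when $\mathcal R$ lies strictly in front of two arrays and avoids the line through them.

Let

$$
\mathcal E=\inf_{\hat{\mathbf p}}\ \sup\ \mathbb E\|\hat{\mathbf p}-\mathbf p\|.
$$

The infimum is over all estimators based on the waveforms (1). The supremum is over $\mathbf p\in\mathcal R$, the LOS gains, and all multipath of the form (3).

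The statements below hold for all sufficiently large $\gamma=N/\sigma^2$, with constants that depend on neither $N$ nor $\sigma$. They cover both a fixed array at high SNR and a growing array at fixed SNR.

**Lemma 4.** *Assume A1–A3. The worst-case mean error of Algorithm 1 is at most $c_2M^2/(N\sqrt{G(\Delta)})$.*

*Proof.* See Appendix E. ∎

**Lemma 5.** *Assume A1–A3. Then $\mathcal E\ge c_1M^{-7/2}/(N\sqrt{G(\Delta)})$, with $c_1>0$.*

*Proof.* See Appendix F. ∎

**Theorem 3.** *Under A1–A3,*

$$
c_1M^{-7/2}\le N\sqrt{G(\Delta)}\;\mathcal E\le c_2M^2,
$$

*and Algorithm 1 satisfies the upper bound. If $\Omega^2=o(C)$, as is the case for band-limited and Gaussian pulses, then*

$$
\mathcal E=\frac1N\exp\Big(-(2+o(1))\sqrt{C\Delta}\Big).
$$

*For the flat pulse, $\mathcal E=N^{-1}\exp\big(-2\sqrt{B\Delta M}+O(\log M)\big)$.*

*Proof.* The first claim combines Lemmas 4 and 5. By A1, $|S|$ is bounded below near zero, so $C$ grows at least linearly in $M$. Hence $\log M=o(\sqrt C)$, and (10) gives the second claim. For the flat pulse, $C=BM+O(1)$, and the last statement of Theorem 1 applies. ∎

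At a fixed SNR per antenna and with a flat pulse, a massive array therefore improves on its beamwidth $1/N$ by the factor $\exp(2\sqrt{B\Delta\log N})$, up to powers of $\log N$. This factor is larger than every power of $\log N$ and smaller than every power of $N$.

The lower bound allows joint processing, synchronized clocks and knowledge of $\Delta$. In this model, all three together improve on Algorithm 1 by at most a power of $M$.

## VI. Numerical Results

This section evaluates the closed forms for the flat pulse. No simulation is involved. Let $\iota=\gamma/B$ be the multipath-to-noise ratio, and let $\ell_0=\log(1+\iota)$. Then (12) reads

$$
G(0)=B\ell_0,\qquad D(0)=\frac{B^3}{12}\,\ell_0\,(4\pi^2+\ell_0^2).
$$

Treating the multipath as stationary gives instead $B\iota/(1+\iota)$ and $(\pi^2B^3/3)\,\iota/(1+\iota)$. The second expression corresponds to [5, (13)–(15)]. Table I lists the ratios of the exact values to the stationary ones. It omits the additional ranging term $NC^2$.

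**Table I.** Information gained from the leading edge, for $\Delta=0$.

| $\iota$ [dB] | 0 | 10 | 20 | 30 | 40 |
|---|---|---|---|---|---|
| Angle [dB] | 1.4 | 4.2 | 6.7 | 8.4 | 9.6 |
| Range [dB] | 1.5 | 4.8 | 8.6 | 11.8 | 14.6 |

The simulations in [2] use a bandwidth of 30 MHz and a mean ray spacing of 5 ns. For a flat pulse with $B=30$ MHz, $\Delta=5$ ns and $\iota=30$ dB, we find $C\Delta\approx1.04$ and $\varepsilon\approx0.073$. By (9), this gap raises the optimal SINR by a further 3.7 to 4.5 dB.

## VII. Conclusions

The benefit of sampling early is governed by the Shannon rate of the pulse. This rate gives the optimal SINR, enters the Cramér–Rao bound as an additional bandwidth, and determines the minimax exponent under arbitrarily dense multipath. With a suitable filter, a threshold-crossing rule is minimax up to logarithmic factors.

The results assume an exactly known pulse, an unlimited observation window and a sharp onset of the multipath. We have not determined the power of $M$ in Theorem 3, and we have not shown that the bound of Theorem 2 is attained.

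## Appendix A: Proof of Lemma 1

The real part of $\psi$ is the Poisson integral of $\ell/2$. It is therefore bounded, and $|H(j2\pi\nu)|^2=1+\gamma|S(\nu)|^2$ almost everywhere. In particular, $v_\star\in L^2$.

Since $\kappa\in L^2$, the function $\psi$ lies in the Hardy space $\mathcal H^2$ of the right half-plane. Since $\operatorname{Re}\psi$ is bounded, $|e^{\pm\psi}-1|$ is at most a constant times $|\psi|$. By the Paley–Wiener theorem, $H-1$ and $1-1/H$ are the Laplace transforms of functions $h,k\in L^2(0,\infty)$. Both functions are real, because $\psi$ is real on the positive axis.

The Fourier transform of $g$ is

$$
\gamma|S|^2/\bar H=(H-1)+\overline{(1-1/H)} .
$$

Thus $g(t)=h(t)$ for $t>0$, and $g(t)=k(-t)$ for $t<0$. This transform is bounded in modulus by $\gamma|S|^2$, so $g$ is twice continuously differentiable.

We have $|\kappa^{*n}(t)|\le C^nt^{n-1}/(n-1)!$. The series in (8) therefore converges locally uniformly and has Laplace transform $e^\psi-1$. This proves (8), and $g(0)=\kappa(0)=C$.

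By Parseval's identity,

$$
\frac1\gamma\int v\bar v_\star\,dt=\int\frac{VS}H\,d\nu=f(0)-(k*f)(0)=f(0)-\int_{-\infty}^0fg\,dt .
$$

This says that $\langle v,v_\star\rangle_\gamma=f(0)$. In particular, $\|v_\star\|_\gamma^2=C$.

For $t\le0$, definition (4) gives $\|v_\star(\cdot+t)\|_\gamma\le\|v_\star\|_\gamma$. Hence $|g(t)|=|\langle v_\star(\cdot+t),v_\star\rangle_\gamma|\le C$. ∎

## Appendix B: Proof of Lemma 2

We find the filter $v_x$ that represents the functional $v\mapsto f(x)$. Applying Lemma 1 to $v(\cdot+u)$, with $u\ge0$, gives

$$
\langle v,v_\star(\cdot-u)\rangle_\gamma=f(u)-\int_0^uk(u-t)f(t)\,dt .
$$

The identity $H\cdot H^{-1}=1$ says that $h-k-h*k=0$. This Volterra equation is therefore inverted by the kernel $h$, which equals $g$ on the positive axis. For $x\ge0$ we obtain

$$
v_x=v_\star(\cdot-x)+\int_0^xg(x-u)\,v_\star(\cdot-u)\,du .
$$

It follows that

$$
K(y,x):=\langle v_x,v_y\rangle_\gamma=(v_x*s)(y)=g(y-x)+\int_0^xg(u)g(y-x+u)\,du .
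$$

The value $K(\Delta,\Delta)$ is $G(\Delta)$, which proves the first formula.

Because $s'\in L^2$, the map $x\mapsto v_x$ is continuously differentiable, and its derivative represents $f'(x)$. Thus $D(\Delta)$ is the Schur complement $\partial_x\partial_yK-(\partial_yK)^2/K$ at $(\Delta,\Delta)$.

The first three terms of (8) give, as $t\downarrow0$,

$$
g(t)=C+\frac{C^2}2t+\Big(\frac{C^3}{12}-\frac{C\Omega^2}2\Big)t^2+o(t^2).
$$

At $(\Delta,\Delta)$, we therefore have

$$
\partial_yK=g'(0)+\int_0^\Delta gg'\,dt=\tfrac12g(\Delta)^2
$$

and, after an integration by parts,

$$
\partial_x\partial_yK=-g''(0)+g(0)g'(0)+\int_0^\Delta g'^2dt=C\Omega^2+\frac{C^3}3+\int_0^\Delta g'^2dt .
$$

This proves the second formula. ∎

Appendices A and B do not use the normalization $\|s\|=1$.

## Appendix C: Proof of Lemma 3

The power series of $I_1$ gives

$$
g_0(t)=\sum_{n\ge1}\frac{C^nt^{n-1}}{n!\,(n-1)!} .
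$$

The $n$th term of (8) equals the $n$th term of this series times $\mathbb E\prod_{i=1}^n(\kappa(t_i)/C)$. Here $(t_i)$ is uniform on the simplex $t_i\ge0$, $\sum t_i=t$. Each factor lies in $[-1,1]$, so $|g|\le g_0$. This is the continuous analogue of the classical coefficient estimate for the Nevanlinna class.

For numbers $x_i\in[-1,1]$, we have $1-\prod x_i\le\sum(1-x_i)$. Also, $1-\kappa(u)/C\le\Omega^2u^2/2$ and $\mathbb E\sum t_i^2=2t^2/(n+1)$. The expectation is therefore at least $1-\Omega^2t^2/(n+1)$. Summing over $n$ gives

$$
g(t)\ge g_0(t)-\Omega^2t\,I_2(2\sqrt{Ct}).
$$

Since $I_2\le I_1$ on the positive axis, the second inequality follows.

For the last claim, fix $\delta\in(0,1)$ and set

$$
y=\sqrt{C\Delta},\qquad p_i=(1+i\delta)\sqrt{C/\Delta}\quad(i=0,1,2),\qquad t_*=\Delta/(1+2\delta)^2 .
$$

We have $\int_0^\infty ge^{-p_1t}dt=e^{\psi(p_1)}-1$. By Jensen's inequality and $\Omega^2=o(C)$,

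$$
\psi(p_1)=\int\frac{p_1\,\ell(\nu)\,d\nu}{p_1^2+(2\pi\nu)^2}\ge\frac{Cp_1}{p_1^2+\Omega^2}=\frac{(1-o(1))\,y}{1+\delta}.
$$

Next, $\int_0^\infty|g|e^{-pt}dt\le e^{C/p}$ for every $p>0$. Using this with $p=p_0$ and with $p=p_2$ gives

$$
\int_\Delta^\infty|g|e^{-p_1t}dt\le e^{(1-\delta)y},\qquad\int_0^{t_*}|g|e^{-p_1t}dt\le e^{(1+3\delta)y/(1+2\delta)^2}.
$$

Both coefficients of $y$ are strictly smaller than $1/(1+\delta)$. For large $C$, the interval $[t_*,\Delta]$ thus contributes at least $\frac12e^{\psi(p_1)}$ to the Laplace integral. Hence

$$
\log\int_0^\Delta|g|\,dt\ge\psi(p_1)+p_1t_*-\log2\ge y\Big(\frac1{1+\delta}+\frac{1+\delta}{(1+2\delta)^2}-o(1)\Big).
$$

Letting $\delta\to0$ completes the proof. ∎

## Appendix D: Proof of Proposition 1

We first record how a response changes when it is multiplied by a window.

**Lemma 6.** *Let $\chi$ have Fourier transform $X$, with $0<m=\int|X|\,d\nu<\infty$. Let $\tilde s$ be a pulse with $|\tilde S|^2\ge|S|^2*|X|/m$. For every $v\in L^2$ there is a $\tilde v$ such that $\chi\cdot(v*s)=\tilde v*\tilde s$ and $\|\tilde v\|\le m\|v\|$.*

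*Proof.* By the Cauchy–Schwarz inequality,

$$
|X*(VS)|^2\le(|X|*|V|^2)(|X|*|S|^2)\le m\,(|X|*|V|^2)\,|\tilde S|^2 .
$$

Take $\tilde V=(X*(VS))/\tilde S$, with the value zero where $\tilde S=0$, and integrate. ∎

*Optimal filter.* Clearly $G_\lambda\ge G$. For the reverse bound, fix $\delta>0$ and let $\chi(t)=\exp(\lambda t/2-\delta t^2)$. Then $|X|/m$ is a centered Gaussian density of variance $\delta/(2\pi^2)$. Lemma 6 applies with a Gaussian pulse $\tilde s$ whose bandwidth $\tilde B$ tends to $B$ as $\delta\to0$.

Let $\tilde G$ and $\tilde C$ correspond to the pulse $\tilde s$ and the SNR $m^2\gamma$. Since $\chi(t)^2\le e^{\lambda t}$, Lemma 6 gives

$$
G_\lambda(\Delta)\le\chi(\Delta)^{-2}\,\tilde G(\Delta)\qquad(\Delta\ge0).
$$

Here $\chi(0)=1$, and $\tilde C/C\to\tilde B/B$ by (11). Apply Theorem 1, let $\gamma\to\infty$, and then let $\delta\to0$.

*Matched filter.* The squared autocorrelation of the pulse is $e^{-\beta^2t^2}$. If we sample a time $u$ before the LOS peak, the reciprocal of the ratio to be maximized is

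$$
\int_\Delta^\infty e^{-2\beta^2ut-\beta^2t^2-\lambda(t-\Delta)}dt+e^{\beta^2u^2}/\gamma .
$$

The first term decreases in $u$. As $u\to\infty$, it is asymptotic to $e^{-2\beta^2u\Delta-\beta^2\Delta^2}/(2\beta^2u)$.

Put $u_0=\sqrt M/\beta$. For $u\ge u_0$, the second term is at least one. For $u\le u_0$, the first term is at least its value at $u_0$. This proves the upper bounds on $G_\lambda^{\rm MF}$. At $u=(1-\delta)u_0$, the second term is $\gamma^{-\delta(2-\delta)}$ and is negligible. Letting $\delta\to0$ proves the lower bounds. ∎

## Appendix E: Proof of Lemma 4

Write $G=G(\Delta)$. Under A1, splitting the integrals in (6) at $|\nu|=M/b$ gives $C=O(M^2)$ and $C\Omega^2=O(M^4)$. In particular, $\Omega=O(M^2)$ and $\eta=O(M^2)$.

By (5), $G\le\gamma$, and $G$ cannot decrease when $|S|$ increases. Since $|S|$ dominates a multiple of a flat spectrum, Theorem 1 shows that $G$ grows faster than every power of $M$.

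*Step 1: the noise.* Fix $\xi$ and let $x(t)=\mathbf a(\xi)^{\rm H}(v_\star*\mathbf n_l)(t)/N$. This is a stationary circular Gaussian process with smooth paths. Its spectrum is

$$
\gamma^{-1}|V_\star|^2=\frac{\gamma|S|^2}{1+\gamma|S|^2}\le\ell .
$$

Hence $\mathbb E|x|^2\le C$ and $\mathbb E|x'|^2\le C\Omega^2$. We also have

$$
\sup_{[0,T]}e^{|x|^2/(4C)}\le e^{|x(0)|^2/(4C)}+\int_0^T\frac{|x||x'|}{2C}e^{|x|^2/(4C)}dt .
$$

Since $\mathbb E[|x|^2e^{|x|^2/(2C)}]\le4C$, the Cauchy–Schwarz inequality bounds the mean of the right side by $2+T\Omega$. Thus $\sup|x|^2>12CM$ has probability at most $(2+T\Omega)\gamma^{-3}$.

Bernstein's inequality [15] gives

$$
\big|\partial_\xi\,\mathbf a(\xi)^{\rm H}\mathbf y\big|\le\pi N\max_\zeta|\mathbf a(\zeta)^{\rm H}\mathbf y| . \tag{14}
$$

The maximum over all $\xi$ is therefore at most twice the maximum over $7N$ equally spaced values. Outside an event of probability $7LN(2+T\Omega)\gamma^{-3}$, the filtered noise has beam norm at most $7\sqrt{CM}$ at all stations, throughout $[0,T]$.

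Because $N\le\sigma_0^2\gamma$, $G\le\gamma$ and $\mathcal R$ is bounded, this event contributes $O(M^2/(N\sqrt G))$ to the mean error. We now work on its complement.

*Step 2: separation of array responses.* We claim that, for all $\mu\in\mathbb C$ and with $d=d(\xi,\xi')$,

$$
\|\mathbf a(\xi)-\mu\mathbf a(\xi')\|_{\rm beam}\ge\frac{\min(1,Nd)}{8\pi}. \tag{15}
$$

Let $\mathbf e=\mathbf a(\xi)-\mu\mathbf a(\xi')$, $q(\zeta)=\mathbf a(\zeta)^{\rm H}\mathbf e/N$ and $\varrho=\mathbf a(\xi')^{\rm H}\mathbf a(\xi)/N$. By (14) and the bounds $|\varrho|\le1$ and $|1-\varrho|\le\pi Nd$,

$$
1-|\varrho|^2=q(\xi)-\bar\varrho\,q(\xi')\le2\pi\min(1,Nd)\,\|\mathbf e\|_{\rm beam}.
$$

If $Nd\le1$, then

$$
1-|\varrho|^2=\frac2{N^2}\sum_{i,i'}\sin^2\frac{\pi(i-i')d}2\ge\frac{(N^2-1)d^2}3\ge\frac{N^2d^2}4 .
$$

If $Nd\ge1$, then $|\varrho|\le1/(N\sin\frac\pi{2N})\le1/\sqrt2$. In both cases (15) follows.

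*Step 3: the crossing times.* For $0\le t\le\tau_l+\Delta$, Lemma 1 bounds the filtered NLOS signal by $AC$ in beam norm. Hence

$$
\|\mathbf y_l(t)-\alpha_lg(t-\tau_l)\mathbf a(\xi_l(\mathbf p))\|_{\rm beam}\le\eta .
$$

It follows that $T_l(\hat\xi_l)\ge T_l(\xi_l(\mathbf p))\ge\tau_l+\Delta$. So $\mathbf y_l(t)$ is also within $\eta$ of a multiple of $\mathbf a(\hat\xi_l)$ for $0\le t<\tau_l+\Delta$.

Let $\Gamma=\max_{[0,\Delta]}|g|$. By (15) and $|\alpha_l|\ge1$,

$$
\Gamma\min\big(1,Nd(\hat\xi_l,\xi_l(\mathbf p))\big)\le16\pi\eta .
$$

Lemma 2 gives $\Gamma^2\ge(G-C)/\Delta$, so $\Gamma>16\pi\eta$ for large $\gamma$. Therefore $d(\hat\xi_l,\xi_l(\mathbf p))\le16\pi\eta/(N\Gamma)$. Finally, A2 and the choice of $\hat{\mathbf p}$ give

$$
\|\hat{\mathbf p}-\mathbf p\|\le\frac{32\pi c_0\eta}{N\Gamma}=O\Big(\frac{M^2}{N\sqrt G}\Big).
$$

∎

## Appendix F: Proof of Lemma 5

We show that admissible multipath can imitate a small displacement of the source. We keep the notation and the growth estimates from the beginning of Appendix E.

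*Step 1: a bound on all responses.* Suppose that

$$
\sup_{t\le0}|f(t)|\le1,\qquad\|v\|^2\le\gamma . \tag{16}
$$

We claim that $|f(x)|$ and $|f'(x)|$ are at most $\Lambda=c_3M^{7/2}\sqrt G$ for $x\in[\Delta,\Delta+1/C]$, with a suitable constant $c_3$.

Let $Q(x)=1+\int_0^x|g|\,dt$. The identity $H'=\psi'H$ reads

$$
tg(t)=t\kappa(t)+\int_0^tu\,\kappa(u)\,g(t-u)\,du .
$$

Hence $|g(t)|\le CQ(t)$. Together with Lemma 2, this yields

$$
Q(x+1/C)\le e\,Q(x),\qquad G(x)\le CQ(x)^2,\qquad Q(\Delta)\le1+\sqrt{\Delta G}. \tag{17}
$$

Widen the spectrum to $\tilde S(\nu)=|S((|\nu|-1/M)_+)|$, and mark the associated quantities with a tilde. Then $\tilde\ell\ge\ell$, and

$$
|\tilde\kappa-\kappa|\le\tilde C-C=2\ell(0)/M=O(1).
$$

By (8), $Q(x)$ is the total variation on $[0,x]$ of the convolution exponential of $\kappa$, including its unit mass at zero. The exponential of $\tilde\kappa$ is the convolution of those of $\kappa$ and $\tilde\kappa-\kappa$. Therefore $\tilde Q(x)\le Q(x)e^{(\tilde C-C)x}$. Applying (17) to both pulses gives

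$$
\tilde G(x)=O(M^2G)\qquad(0\le x\le\Delta+1/C).
$$

For such an $x$, apply Lemma 6 with

$$
\chi(t)=\frac{\sin(2\pi(t-x)/M)}{2\pi(t-x)/M}.
$$

Here $|X|$ is the uniform density on $[-1/M,1/M]$, so $m=1$ and $\|\chi\|^2=M/2$. The hypothesis on $\tilde S$ holds by A1. With (16), we obtain

$$
|f(x)|^2\le\tilde G(x)\,(M/2+1)=O(M^3G).
$$

Thus $|f|=O(M^{3/2}\sqrt G)$ on $(-\infty,\Delta+1/C]$.

It remains to bound the derivative. Let $r=b/(16\pi)$. By A1 and (16), $f$ extends analytically to the strip $|\operatorname{Im}t|\le4r$, where it is $O(\sqrt\gamma)$. Let $P$ be its Taylor polynomial of degree $n=\lceil M\rceil$ at the point $x-r$. By Cauchy's estimates, $f-P$ and $f'-P'$ are $O(M\sqrt\gamma\,4^{-M})=o(1)$ on $[x-2r,x]$.

Markov's inequality for polynomials [15] gives $\max|P'|\le(n^2/r)\max|P|$ on this interval. Hence $|f'(x)|=O(M^{7/2}\sqrt G)$, which proves the claim.

*Step 2: duality.* Let $\mathcal U\subset L^2$ consist of the functions

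$$
\sum_m\mu_ms(t-u_m)+e(t),\qquad u_m\ge0,\quad\sum_m|\mu_m|\le1,\quad\|e\|\le\gamma^{-1/2},
$$

with finitely many terms. This set is convex and balanced. It contains a ball around zero, so its closure lies in $2\mathcal U$.

Every continuous linear functional on $L^2$ has the form $\varphi\mapsto(v*\varphi)(0)$. If its modulus is at most one on $\mathcal U$, then $v$ satisfies (16). By Step 1 and the Hahn–Banach theorem, for $x,x'\in[\Delta,\Delta+1/C]$,

$$
s(\cdot+x')\in2\Lambda\,\mathcal U,\qquad s(\cdot+x)-s(\cdot+x')\in2\Lambda|x-x'|\,\mathcal U . \tag{18}
$$

The same argument in $\mathbb C^N$, based on (14), gives a finite expansion

$$
\mathbf a(\xi)-\mathbf a(\xi')=\sum_i\mu_i\,\mathbf a(\zeta_i),\qquad\sum_i|\mu_i|\le\pi N|\xi-\xi'|,\quad \zeta_i\in[-1,1]. \tag{19}
$$

No closure is needed here, because the convex hull of a compact subset of $\mathbb C^N$ is compact.

*Step 3: two hypotheses.* Choose $\mathbf p$ and $\mathbf p'$ in a fixed disc inside $\mathcal R$, at distance $\epsilon=\delta/(N\Lambda)$. Here $\delta>0$ is a small constant. Take all LOS gains equal to one.

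At station $l$, put the time origin at $\max(\tau_l,\tau_l')+\Delta$. The difference between the two LOS signals is

$$
\mathbf a(\xi)\big[s(t+x)-s(t+x')\big]+\big[\mathbf a(\xi)-\mathbf a(\xi')\big]s(t+x').
$$

Both $|x-x'|$ and $|\xi-\xi'|$ are $O(\epsilon)$, and $x,x'\in[\Delta,\Delta+1/C]$ for large $\gamma$.

By (18) and (19), this difference is the sum of two parts. The first is a finite set of paths that arrive no earlier than the origin and have total amplitude $O(\delta)$. The second is a remainder of norm $O(\delta)\sqrt{N/\gamma}=O(\delta)\,\sigma$.

Under the first hypothesis, the source is at $\mathbf p$ and there is no multipath. Under the second, it is at $\mathbf p'$ and the multipath consists of the paths just constructed. For small $\delta$, both hypotheses satisfy (3).

The Kullback–Leibler divergence between them is the total energy of the remainders divided by $\sigma^2$. It is at most $1/2$ for small $\delta$. By Pinsker's inequality, their total variation distance is at most $1/2$.

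Every estimate satisfies $\|\hat{\mathbf p}-\mathbf p\|+\|\hat{\mathbf p}-\mathbf p'\|\ge\epsilon$. The two mean errors therefore sum to at least $\epsilon/2$. Hence $\mathcal E\ge\epsilon/4=\delta/(4N\Lambda)$. ∎

## References

[1] D. Dardari, A. Conti, U. Ferner, A. Giorgetti, and M. Z. Win, "Ranging with ultrawide bandwidth signals in multipath environments," *Proc. IEEE*, vol. 97, no. 2, 2009.

[2] N. Garcia, H. Wymeersch, E. G. Larsson, A. M. Haimovich, and M. Coulon, "Direct localization for massive MIMO," arXiv:1607.00946, 2016.

[3] Y. Shen and M. Z. Win, "Fundamental limits of wideband localization—Part I: A general framework," *IEEE Trans. Inf. Theory*, vol. 56, no. 10, 2010.

[4] Y. Han, Y. Shen, X.-P. Zhang, M. Z. Win, and H. Meng, "Performance limits and geometric properties of array localization," *IEEE Trans. Inf. Theory*, vol. 62, no. 2, 2016.

[5] E. Leitinger, P. Meissner, C. Rüdisser, G. Dumphart, and K. Witrisal, "Evaluation of position-related information in multipath components for indoor positioning," *IEEE J. Sel. Areas Commun.*, vol. 33, no. 11, 2015; arXiv:1409.1467.

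[6] K. Witrisal, E. Leitinger, S. Hinteregger, and P. Meissner, "Bandwidth scaling and diversity gain for ranging and positioning in dense multipath channels," *IEEE Wireless Commun. Lett.*, vol. 5, no. 4, 2016.

[7] T. Wilding, S. Grebien, U. Mühlmann, and K. Witrisal, "Accuracy bounds for array-based positioning in dense multipath channels," *Sensors*, vol. 18, no. 12, 2018.

[8] N. Wiener, *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press, 1949.

[9] M. C. Yovits and J. L. Jackson, "Linear filter optimization with game theory considerations," *IRE Nat. Conv. Rec.*, pt. 4, 1955.

[10] J. M. Cioffi, G. P. Dudevoir, M. V. Eyuboglu, and G. D. Forney, "MMSE decision-feedback equalizers and coding—Part I: Equalization results," *IEEE Trans. Commun.*, vol. 43, no. 10, 1995.

[11] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, no. 1, 1994.

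[12] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, no. 3, 1990.

[13] S. M. Kay, *Fundamentals of Statistical Signal Processing: Estimation Theory*. Prentice Hall, 1993.

[14] A. Venus, E. Leitinger, S. Tertinek, and K. Witrisal, "A graph-based algorithm for robust sequential localization exploiting multipath for obstructed-LOS-bias mitigation," *IEEE Trans. Wireless Commun.*, vol. 23, no. 2, 2024.

[15] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
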